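\documentclass{article}
\usepackage{amsmath,amsthm,amsopn,amssymb}
\allowdisplaybreaks

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Res}{Res}

\begin{document}

\title{The maximal local order of block methods with Sylvester solves for the quadratic matrix equation of quasi-birth-death problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Newton-Shamanskii method for the quadratic matrix equation of a positive recurrent quasi-birth-death process solves $m$ Sylvester equations with the same coefficients and has local order $m+1$. We determine how far this order can be raised by fixed programs that may also add, multiply, transpose and invert whole matrices at no charge. We require that a program does not break down when started at the solution, and that it can be run on at least one scalar problem. With $k$ sets of coefficients and $m$ successive solves for each, every such program has order at most $(m+1)^k$ at almost all positive data of sufficiently large size. The bound is $((2m+1)^k+1)/2$ if each solve is replaced by arbitrarily many parallel ones. For symmetric data it is $(2m+1)^k$, with or without parallelism. All three bounds are attained, the second with only two parallel solves. The programs know the equation completely, so the bounds cannot rest on missing information. They come from an iterated residue that vanishes on every computed matrix but not on the solution.

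\vspace{2mm} \noindent \textbf{Keywords}: quadratic matrix equation, quasi-birth-death problems, Newton-Shamanskii method, maximal order, Sylvester equation.
\end{abstract}

\section{Introduction}

Inequalities between real matrices or vectors are meant entry by entry. We use $e$ for the column of ones, $I$ for an identity matrix and $\|\cdot\|$ for the spectral norm.

Our subject is the quadratic matrix equation (QME)
\begin{equation}\label{qme}
 \mathcal{Q}(X)=AX^2+BX+C=0,\qquad A,B,C,X\in\mathbb{R}^{n\times n},
\end{equation}
of a positive recurrent quasi-birth-death process. Thus $A,B+I,C\geq 0$, the matrix $A+B+I+C$ is irreducible and stochastic, and its stationary probability vector $\pi$ satisfies
\[
 \rho=\pi^T(B+I+2A)e<1 .
\]
We call such a triple $(A,B,C)$ a \emph{problem} of size $n$. It is \emph{positive} if $A,B+I,C>0$, and \emph{symmetric} if $A$, $B$ and $C$ are symmetric. The matrix to be computed is the minimal nonnegative solution $S$; see \cite{blm}.

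Latouche \cite{lat} proved the monotone convergence of Newton's method for \eqref{qme}. A Newton step is a Sylvester equation, which is solved by an expensive reduction of the coefficients and a cheaper back substitution \cite{glam}. Guo \cite{guo} therefore used each reduction for $m$ steps, as proposed by Shamanskii \cite{sham}, and proved that the convergence stays monotone. This method has local order $m+1$, and Brent \cite{brent} studied the best choice of $m$ for general systems. Higham and Kim \cite{hk} added exact line searches to Newton's method for \eqref{qme}. For invariant subspaces, a closely related problem, cubic convergence is obtained with one Sylvester equation per step in the symmetric case \cite{amsv} and with two in general \cite{avd}.

These works do not say what the best possible order is. The classical upper bounds on the order of an iteration limit what it knows about the function \cite{kt,woz}, and so does the recent proof of the Kung-Traub conjecture \cite{col}. They do not apply to \eqref{qme}, where $A$, $B$ and $C$ are known exactly. Indeed, the Kung-Traub bound fails for scalar quadratics \cite{bab}. Bounds that count multiplications \cite{kung} say nothing once matrix arithmetic is free. We know of no earlier bound for \eqref{qme} in terms of reductions and back substitutions.

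Here we find the exact bound for \emph{block methods}. These are fixed programs built from sums, products, inverses and transposes of $n\times n$ matrices and from linear matrix equations, with all inverses existing at $X=S$. Suppose that the coefficients of the linear equations are renewed $k$ times, and that the $i$th renewal is followed by $m_i$ rounds. In $d_i$ of these rounds any number of linear matrix equations may be solved side by side. Each other round solves one Sylvester equation. Put
\begin{equation}\label{pq}
 p=1+\sum_{i=1}^k m_i\prod_{j<i}(1+m_j+d_j),\qquad q=\prod_{i=1}^k(2m_i+1).
\end{equation}
We prove that every such method which can be run on some scalar problem has order at most $p$ at almost every positive problem of size $n\geq4p+1$. It has order at most $q$ at almost every positive symmetric problem of size $n\geq q+2$. Both values are attained. Within this class of methods, there are three consequences.
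\begin{itemize}
\item If the equations are solved one at a time, then $p=\prod(m_i+1)$. No amount of matrix arithmetic improves the order of the method of \cite{guo} on general data.
\item With parallel solves it can be improved, to $p=(q+1)/2$ and no further. Two simultaneous back substitutions give the whole gain.
\item On symmetric data it can be improved without parallelism, from $m+1$ to $2m+1$ per reduction and no further. In particular, cubic convergence is the limit for one round.
\end{itemize}
We also show that step lengths chosen from a compact set, in any way, do not raise these orders in the worst case. All the results concern local orders, not error constants or running times.

The attaining methods combine known ideas: the two-sided refinement of \cite{avd}, Stewart's iteration with a frozen Sylvester operator \cite{stew}, and the defect pencil of Bini and Meini \cite{bm}. The main contribution is the upper bound. Its proof uses iterated residues \cite{szenes} and encodes rational functions by noncrossing graphs, as is done in another context in \cite{chap}. It was also suggested by the description of Newton iterates through trees in \cite{ekl}.

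Section 2 defines the methods. Section 3 contains the proofs, Section 4 gives examples, and Section 5 concludes.

\section{Block Methods}

A \emph{block method} $\Phi$ is a finite list of instructions that does not depend on $n$ or on the data. It starts from $I,A,B,C$ and an approximation $X$, and its last matrix is the output $\Phi(X)$. An instruction forms a linear combination with real constants, a product, an inverse or a transpose of available matrices, or it is a \emph{solve}. A solve returns the solution $Z$ of
\begin{equation}\label{solve}
 \sum_{\nu=1}^{\tau}G_\nu ZH_\nu=R,
\end{equation}
where the coefficients $G_\nu,H_\nu$ and the right-hand side $R$ are available. For $\tau\le2$ this is a Sylvester equation.

The solves are grouped into consecutive \emph{rounds}, and the rounds into consecutive \emph{stages}. A right-hand side may depend only on solves of earlier rounds, and a coefficient only on solves of earlier stages. A round is \emph{narrow} if it consists of one Sylvester equation, and \emph{wide} otherwise. The method has the \emph{schedule} $(m_i,d_i)_{i=1}^k$, where $0\le d_i\le m_i$, if stage $i$ has $m_i$ rounds and at most $d_i$ of them are wide. The other instructions are not counted.

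We say that $\Phi$ is \emph{defined} at a problem if, for $X=S$, all inverted matrices and all operators in \eqref{solve} are nonsingular. Then $\Phi$ is analytic near $S$. Its \emph{order} at the problem is the supremum of the integers $\kappa$ with $\Phi(X)-S=O(\|X-S\|^\kappa)$. We call $\Phi$ \emph{regular} if it is defined at some problem of size one. A list may describe a whole run of an iteration, so methods with memory are included.

A stage of the Newton-Shamanskii method sets $X_0=X$ and computes
\begin{equation}\label{ns}
 X_{s+1}=X_s-(\mathcal{Q}'_{X_0})^{-1}\mathcal{Q}(X_s),\quad 0\le s<m_i,
\end{equation}
where $\mathcal{Q}'_X(Z)=AZX+(AX+B)Z$. With $k$ such stages the schedule is $(m_i,0)_{i=1}^k$, and the order is at least $\prod(m_i+1)$ \cite{sham,brent}.

The next two methods work with $2\times2$ block matrices $\mathcal{W}$ and $\mathcal{U}$. They are initialized as follows, with $D=-(AX+B)$:
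\begin{equation}\label{init}
 \mathcal{W}=\begin{bmatrix}E&K\\P&F\end{bmatrix}
 =\begin{bmatrix}D^{-1}C&D^{-1}A\\D^{-1}\mathcal{Q}(X)&D^{-1}A\end{bmatrix},\qquad
 \mathcal{U}=\begin{bmatrix}I&0\\X&I\end{bmatrix}.
\end{equation}
The letters $E,K,P,F$ always denote the current blocks of $\mathcal{W}$. To \emph{update with} $(Z,T)$ means
\begin{equation}\label{update}
 \mathcal{W}\leftarrow(I-\mathcal{W}\mathcal{Y})^{-1}(\mathcal{W}-\mathcal{Y}),\quad
 \mathcal{U}\leftarrow\mathcal{U}(I+\mathcal{Y}),\quad
 \mathcal{Y}=\begin{bmatrix}0&T\\Z&0\end{bmatrix},
\end{equation}
with the inverse formed by block elimination. We use the residuals
\[
 \mathcal{R}(Z)=P+FZ(I-KZ)^{-1}E-Z,\qquad
 \mathcal{D}(T)=K+ET(I-PT)^{-1}F-T .
\]

\vspace{2mm}\noindent\textbf{Two-sided algorithm.} Initialize by \eqref{init}. For $i=1,\dots,k$, set $Z_0=T_0=0$, compute
\begin{align}
 Z_{s+1}&=Z_s+\Delta_s, & \Delta_s-F\Delta_sE&=\mathcal{R}(Z_s), & 0&\le s<m_i,\label{primal}\\
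 T_{s+1}&=T_s+\Delta'_s, & \Delta'_s-E\Delta'_sF&=\mathcal{D}(T_s), & 0&\le s<d_i,\label{dual}
\end{align}
and update with $(Z_{m_i},T_{d_i})$. At the end, return $\mathcal{U}_{21}\mathcal{U}_{11}^{-1}$.

\vspace{2mm}\noindent\textbf{Symmetric algorithm.} For $i=1,\dots,k$, do the following. Initialize by \eqref{init} and update with $(0,-(B+AX+X^TA)^{-1}A)$. Compute \eqref{primal} from $Z_0=0$, update with $(Z_{m_i},0)$, and replace $X$ by $\mathcal{U}_{21}\mathcal{U}_{11}^{-1}$. At the end, return $X$.

\vspace{2mm}
The two equations with the same $s$ in \eqref{primal} and \eqref{dual} form one round. So the two-sided algorithm has the schedule $(m_i,d_i)_{i=1}^k$, while the symmetric algorithm has only narrow rounds. In both, the Schur forms of $E$ and $F$ serve all solves of a stage.

\section{Order Analysis}

We first show that the orders \eqref{pq} are attained, and then that they cannot be exceeded.

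\subsection{Preliminary}

The following facts are known; see \cite{blm,lat} and \cite[Theorem 3.1]{guo}.

\begin{lemma}\label{known}
For every problem, $S$ is the limit of the iteration $X\leftarrow AX^2+(B+I)X+C$ started at $0$, and $Se=e$. The matrix $-[S^T\otimes A+I\otimes(AS+B)]$ is a nonsingular M-matrix.
\end{lemma}

Thus $\mathcal{Q}'_S$ is nonsingular. By comparison of M-matrices, so is $D_S=-(AS+B)$. Put $V=D_S^{-1}A$. Since $Z-VZS=-D_S^{-1}\mathcal{Q}'_S(Z)$, we have
\begin{equation}\label{sep}
 \lambda\mu\neq1\quad\text{for all eigenvalues $\lambda$ of $S$ and $\mu$ of $V$.}
\end{equation}
Note also that a stochastic solution of \eqref{qme} equals $S$, because it dominates $S$ and has the same row sums.

The positive problems of size $n$ form an open subset of the space of triples with $(A+B+C)e=0$. The positive symmetric problems form an open subset of the corresponding space of symmetric triples. ``Almost every'' refers to Lebesgue measure on these spaces.

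\begin{lemma}\label{conn}
Both open sets are connected, and $S$ is a real analytic function on them.
\end{lemma}
\begin{proof}
As $s$ decreases from $1$ towards $0$, the triple $(sA,B,C+(1-s)A)$ stays in the set and enters the subset where $Ae<Ce$. This subset is convex, since $Ae<Ce$ implies $\rho=1+\pi^T(A-C)e<1$.

Near a given problem, the implicit function theorem continues $S$ to an analytic solution $\tilde S$. It is positive because $S\ge C>0$. Moreover
\[
 0=\mathcal{Q}(\tilde S)e=(A\tilde S+A+B)(\tilde Se-e),
\]
and $AS+A+B=-D_S(I-V)$ is nonsingular by \eqref{sep}. So $\tilde S$ is stochastic, and hence minimal.
\end{proof}

\subsection{The orders attained}

In this subsection $\varepsilon=\|X-S\|\to0$. For $X=S$ we have $P=0$, $E=S$ and $F=V$ in \eqref{init}. The operators in \eqref{primal} and \eqref{dual} are then nonsingular by \eqref{sep}, all $Z_s$ vanish, and $I-\mathcal{W}\mathcal{Y}$ is block unit upper triangular. An update with $(0,T)$ keeps these values of $P,E,F$, and it keeps $\mathcal{U}_{11}=I$ and $\mathcal{U}_{21}=S$. Hence the two-sided algorithm is defined at every problem.

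\begin{lemma}\label{stage}
Let $\alpha\geq1$ and $\beta\geq0$, and suppose that $P=O(\varepsilon^\alpha)$ and $K=O(\varepsilon^\beta)$.
\begin{itemize}
\item[(a)] After $m$ steps \eqref{primal}, $d$ steps \eqref{dual} and the update with $(Z_m,T_d)$, we have $P=O(\varepsilon^{\alpha+m(\alpha+\beta)})$ and $K=O(\varepsilon^{\beta+d(\alpha+\beta)})$.
\item[(b)] At any time, $\mathcal{U}_{21}\mathcal{U}_{11}^{-1}-S=O(\|P\|)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Write
\[
 \mathcal{R}(Z)=P-(Z-FZE)+FZKZ(I-KZ)^{-1}E .
\]
For $Z=O(\varepsilon^\alpha)$ the last term has Lipschitz constant $O(\varepsilon^{\alpha+\beta})$. By \eqref{primal}, $\mathcal{R}(Z_{s+1})$ is the increment of this term from $Z_s$ to $Z_{s+1}$, and $\Delta_s=O(\|\mathcal{R}(Z_s)\|)$. Induction gives $\mathcal{R}(Z_s)=O(\varepsilon^{\alpha+s(\alpha+\beta)})$. In the same way $\mathcal{D}(T_s)=O(\varepsilon^{\beta+s(\alpha+\beta)})$. Multiplying out shows that
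\[
 \mathcal{W}-\mathcal{Y}=(I-\mathcal{W}\mathcal{Y})
 \begin{bmatrix}(I-KZ)^{-1}E&0\\0&(I-PT)^{-1}F\end{bmatrix}
 +\begin{bmatrix}0&\mathcal{D}(T)\\\mathcal{R}(Z)&0\end{bmatrix}.
\]
So the updated blocks are
\begin{equation}\label{newPK}
 P_{\rm new}=[(I-\mathcal{W}\mathcal{Y})^{-1}]_{22}\,\mathcal{R}(Z),\qquad
 K_{\rm new}=[(I-\mathcal{W}\mathcal{Y})^{-1}]_{11}\,\mathcal{D}(T),
\end{equation}
which proves (a).

(b) There is always a bounded matrix $\mathcal{N}$ with
\[
 \begin{bmatrix}0&I\\-C&-B\end{bmatrix}\mathcal{U}=\mathcal{N}\begin{bmatrix}E&0\\-P&I\end{bmatrix},\qquad
 \begin{bmatrix}I&0\\0&A\end{bmatrix}\mathcal{U}=\mathcal{N}\begin{bmatrix}I&-K\\0&F\end{bmatrix}.
\]
Indeed, for \eqref{init} take $\mathcal{N}=\left[\begin{smallmatrix}I&I\\AX&-B\end{smallmatrix}\right]$, and at an update multiply $\mathcal{N}$ on the right by $\left[\begin{smallmatrix}I-KZ&ET\\FZ&I-PT\end{smallmatrix}\right]$. The first block columns give
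\[
 \mathcal{U}_{21}-\mathcal{U}_{11}E=O(\|P\|),\qquad
 C\mathcal{U}_{11}+B\mathcal{U}_{21}+A\mathcal{U}_{21}E=O(\|P\|).
\]
Therefore $\mathcal{Q}(\mathcal{U}_{21}\mathcal{U}_{11}^{-1})=O(\|P\|)$. Since $\mathcal{U}_{21}\mathcal{U}_{11}^{-1}\to S$ and $\mathcal{Q}'_S$ is nonsingular, (b) follows.
\end{proof}

\begin{theorem}\label{attain}
The two-sided algorithm is defined and has order at least $p$ at every problem. The symmetric algorithm is defined and has order at least $q$ at every symmetric problem.
\end{theorem}
\begin{proof}
The two-sided algorithm starts with $(\alpha,\beta)=(1,0)$. By Lemma \ref{stage}, stage $i$ adds $m_i(\alpha+\beta)$ to $\alpha$ and multiplies $\alpha+\beta$ by $1+m_i+d_i$. The final value of $\alpha$ is $p$.

Now let the problem be symmetric, and put
\[
 \Omega=-(B+AS+S^TA)=D_S-S^TA=D_S^T-AS .
\]
Both $\Omega$ and $\Omega S=C-S^TAS$ are symmetric, so $\Omega S=S^T\Omega$. If $\Omega$ were singular, its kernel would therefore contain an eigenvector of $S$, with eigenvalue $\lambda$ say. Then $D_S^T-\lambda A$ would be singular, and so would its transpose $D_S(I-\lambda V)$. This contradicts \eqref{sep}. So the symmetric algorithm is defined.

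The matrix $T=\Omega^{-1}A$ satisfies $\Omega(T-STV)=A-S^TAV=\Omega V$. Thus $\mathcal{D}(T)=0$ in the first update when $X=S$. By \eqref{newPK}, this update leaves $P=O(\varepsilon)$ and $K=O(\varepsilon)$. Lemma \ref{stage} with $\alpha=\beta=1$ shows that stage $i$ has order at least $2m_i+1$.
\end{proof}

\subsection{The poles of a computed matrix}\label{poles}

From now on $\Phi$ is a regular block method with schedule $(m_i,d_i)_{i=1}^k$. Number its rounds $1,\dots,N$. Let $f(r)$ be the number of rounds in the stages before the one that contains round $r$. We treat the \emph{general case} and the \emph{symmetric case} together. In the general case we run $\Phi$ on complex matrices and read transposition as conjugate transposition, written $M^*$. Nonnegativity plays no role until Section \ref{final}.

First run $\Phi$ on the scalars
\begin{equation}\label{scalar}
 A=a,\quad B=-a(x+w),\quad C=axw,\quad X=x,
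\end{equation}
with $a$ real. In the general case $x,w$ are complex, and we put $\zeta=(x,w,\bar x,\bar w)$ and $\bar\zeta=(\bar x,\bar w,x,w)$. In the symmetric case they are real, and $\zeta=\bar\zeta=(x,w)$. Every computed quantity is a rational function of $\zeta$ over the field $\mathbb{R}(a)$, and the components of $\zeta$ can be treated as independent variables. If the coefficients in \eqref{solve} have the values $g_\nu(\zeta)$ and $h_\nu(\zeta)$, we call
\[
 \delta(\zeta,\zeta')=\sum_\nu g_\nu(\zeta)h_\nu(\zeta')
\]
the \emph{symbol} of the solve. By regularity and continuity, $\Phi$ is defined at a positive scalar problem $(a_*,b_*,c_*)$. This is \eqref{scalar} with $a=a_*$, $x=1$ and $w=c_*/a_*$. Hence no inverted quantity and no $\delta(\zeta,\zeta)$ is the zero function.

Let $L$ be odd, and index rows and columns by $0,\dots,L$. Give each index $i$ its own parameters $x_i,w_i$, with corresponding vector $\zeta_i$. Let $t_1,\dots,t_L$ be small real numbers, and let $I_{ij}$ denote the matrix units. The \emph{test equation} and its starting matrix are
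\begin{equation}\label{test}
 A=aI,\quad B=-a(W+X),\quad C=a(WX+Y),\quad X=\diag(x_i),
\end{equation}
where
\begin{align*}
 W&=\diag(w_i)+\sum_{j\text{ even}}t_jI_{j-1,j}, & Y&=\sum_{j\text{ odd}}t_jI_{j-1,j} &&\text{(general case)},\\
 W&=\diag(w_i), & Y&=\sum_{j}t_j(I_{j-1,j}+I_{j,j-1}) &&\text{(symmetric case)}.
\end{align*}
We have $\mathcal{Q}(X)=aY$, and at $t=0$ the operator $\mathcal{Q}'_X$ multiplies the $(i,j)$ entry by $a(x_j-w_i)$. So for generic parameters there is an analytic solution $S(t)$ with $S(0)=X$, and
\begin{equation}\label{near}
 S(t)-X=O(\|Y\|).
\end{equation}

We expand in powers of $t$ and calculate modulo $t_1^2,\dots,t_L^2$. Call $M$ a \emph{path matrix} if, for all $i\leq j$, the entries $M_{ij}$ and $M_{ji}$ equal $t_{i+1}\cdots t_j$ times rational functions of the parameters. Let $\widehat M$ be the upper triangular matrix given by $M_{ij}=\widehat M_{ij}\,t_{i+1}\cdots t_j$ for $i\le j$. A product $M_{il}M'_{lj}$ vanishes unless $l$ lies between $i$ and $j$. Hence the path matrices form an algebra, closed under $M\mapsto M^*$, and $M\mapsto\widehat M$ is multiplicative.

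Every matrix computed from \eqref{test} is a path matrix. For inverses and solves this follows from a finite Neumann series about $t=0$, where the operators act entrywise. The solution $S(t)$ is a path matrix too, since the iteration \eqref{ns} with the derivative frozen at $t=0$ gains a power of $t$ in each step. The same iteration shows that $\widehat S_{ij}$ involves only the $x_l,w_l$ with $i\leq l\leq j$.

Put
\[
 y_i=w_i\ \text{ for even } i,\qquad y_i=x_i\ \text{ for odd } i .
\]
Let $\mathcal{A}$ be the ring of rational functions of $\zeta_0,\dots,\zeta_L$ whose denominators do not vanish identically on $\Lambda=\{y_0=\dots=y_L\}$. A nonzero function of a single $\zeta_i$ is a unit of $\mathcal{A}$.

By back substitution in \eqref{solve},
\begin{equation}\label{back}
 \delta(\zeta_i,\zeta_j)\widehat Z_{ij}=\widehat R_{ij}
 -\sum_\nu\ \sum_{\substack{i\le u\le v\le j\\(u,v)\ne(i,j)}}(\widehat G_\nu)_{iu}\widehat Z_{uv}(\widehat H_\nu)_{vj}.
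\end{equation}
The equation $\sum H_\nu^*Z^*G_\nu^*=R^*$ gives a formula of the same kind for $Z^*$, with $\delta(\bar\zeta_j,\bar\zeta_i)$ on the left. We call $\delta(\zeta_i,\zeta_j)$ and $\delta(\bar\zeta_j,\bar\zeta_i)$ the \emph{divisors} of the solve at $(i,j)$.

\begin{lemma}\label{div}
Let $i<j$. Each divisor at $(i,j)$ is a unit of $\mathcal{A}$ times $(y_i-y_j)^\mu$ for some $\mu\geq0$, and $\mu=0$ if $j-i$ is even. In the general case, each Sylvester equation has a parity $\chi\in\{0,1\}$ such that $\mu=0$ unless $i\equiv\chi\pmod2$.
\end{lemma}
\begin{proof}
A divisor is a nonzero element of $\mathcal{A}$ that depends only on $\zeta_i$ and $\zeta_j$. The projection of $\Lambda$ to these variables is the hyperplane $y_i=y_j$. This proves the factorization. If $j-i$ is even, the hyperplane contains the set $\zeta_i=\zeta_j$, on which the divisor is not identically zero.

For the last claim write $\zeta=(z_1,\dots,z_4)$, and let $j-i$ be odd. If $\mu>0$ for an even $i$, then $\delta(\zeta,\zeta')$ vanishes on $z'_1=z_2$ or on $z'_4=z_3$. If $\mu>0$ for an odd $i$, it vanishes on $z'_2=z_1$ or on $z'_3=z_4$. Suppose that both happen. The two hyperplanes constrain different components of $\zeta'$. So, given independent vectors of variables $\zeta$ and $\tilde\zeta$, we can choose $\zeta'$ with algebraically independent components such that
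\[
 \delta(\zeta,\zeta')=\delta(\tilde\zeta,\zeta')=0 .
\]
The vectors $g=(g_1,g_2)$ and $h=(h_1,h_2)$ are nonzero, because $\delta(\zeta,\zeta)\neq0$. Both $g(\zeta)$ and $g(\tilde\zeta)$ are annihilated by $h(\zeta')$, so they are proportional. Thus $g$ has a constant direction. It follows that $h(\zeta')$ also annihilates $g(\zeta')$. This says $\delta(\zeta',\zeta')=0$, a contradiction.
\end{proof}

We record poles by diagrams. An \emph{arc} is a pair $(i,j)$ of nonnegative integers with $j-i$ positive and odd, together with a label in $\{1,\dots,N\}$. We identify it with the interval $[i,j]$ when speaking of inclusion. Two arcs are \emph{separate} if their intervals share at most one point. A \emph{diagram} is a finite set of arcs with the following properties; a pair may occur with several labels.
\begin{itemize}
\item[(D1)] Any two arcs are separate or nested.
\item[(D2)] An arc strictly inside an arc of label $r$ has label at most $r$.
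\item[(D3)] If two separate arcs lie inside an arc of label $r$, and one of them has label $r$, then the other has label at most $f(r)$.
\item[(D4)] (General case only.) If round $r$ is narrow, with parity $\chi_r$ from Lemma \ref{div}, then each arc $(i,j)$ of label $r$ has $i\equiv\chi_r\pmod 2$.
\end{itemize}

\begin{lemma}\label{structure}
Let $M$ be a computed matrix that depends on no round after round $r$. For $i\le j$, the $(i,j)$ entries of $\widehat M$ and $\widehat{M^*}$ are finite sums of terms
\begin{equation}\label{term}
 g\prod_{(u,v)\in\Gamma}(y_u-y_v)^{-\mu_{uv}},\qquad g\in\mathcal{A},\quad\mu_{uv}\ge1,
\end{equation}
where $\Gamma$ is a diagram inside $[i,j]$ with labels at most $r$.
\end{lemma}
\begin{proof}
We use induction along the list of instructions. The inputs have polynomial entries, and linear combinations and transposes are immediate. A union of diagrams that lie in consecutive intervals is a diagram, which settles products. It also settles inverses. Indeed, an entry of the inverse of a triangular matrix is a signed sum of products of entries along increasing chains of indices, divided by diagonal entries, and here these are units.

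For a solve in round $r$ we use induction on $j-i$ and prove one more property of the diagrams in $\widehat Z_{ij}$:
\begin{itemize}
\item[($*$)] an arc that is separate from an arc of label $r$ has label at most $f(r)$.
\end{itemize}
For $i=j$ the entry lies in $\mathcal{A}$. For $i<j$, consider the right side of \eqref{back}. The diagrams of $\widehat R_{ij}$ have labels below $r$, so they satisfy ($*$). Every other diagram is the union of a diagram of $\widehat Z_{uv}$ and of diagrams in $[i,u]$ and $[v,j]$ with labels at most $f(r)<r$. It satisfies ($*$) by induction.

By Lemma \ref{div}, division by $\delta(\zeta_i,\zeta_j)$ either keeps the diagram or adds the arc $(i,j)$ with label $r$, and this arc obeys (D4). The new arc contains all others and is separate from none. So (D1), (D2) and ($*$) persist, and (D3) for the new arc follows from ($*$). The proof for $Z^*$ is the same.
\end{proof}

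\subsection{A residue that separates the output from the solution}

We now construct a configuration that no diagram contains. A \emph{pattern} consists of a type $\chi\in\{0,1\}$, an odd length $\ell$, and a linear ordering of the inner points $1,\dots,\ell-1$. It can be translated to any interval $[i,i+\ell]$ with $i\equiv\chi\pmod2$. A diagram \emph{contains} the pattern there if
\begin{itemize}
\item it has an arc $(i,i+\ell)$, and
\item each inner point is joined by an arc to $i$, to $i+\ell$, or to an inner point that is earlier in the ordering.
\end{itemize}
The pattern is \emph{$r$-hard} if, whenever a diagram contains it on $[i,i+\ell]$, all arcs $(i,i+\ell)$ have labels greater than $r$. No diagram contains an $N$-hard pattern.

\begin{lemma}\label{pattern}
There is an $N$-hard pattern of type $0$ whose length $L$ satisfies $L\le2p-1$ in the general case and $L=q$ in the symmetric case.
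\end{lemma}
\begin{proof}
We construct $r$-hard patterns $\Pi_0(r)$ and $\Pi_1(r)$ of types $0$ and $1$. For $r=0$ take those of length one. For $r\geq1$ and a type $\chi$, put the three patterns
\[
 \Pi_\chi(f(r)),\qquad\Pi_{1-\chi}(f(r)),\qquad\Pi_\chi(r-1)
\]
on consecutive intervals $[i,u]$, $[u,v]$, $[v,j]$. Order the inner points of $[i,j]$ by taking first $v$, then $u$, and then the inner points of the three pieces, each piece in its own order. We claim that this \emph{extension} is $r$-hard.

Suppose that a diagram contains it and has an arc $(i,j)$ of label at most $r$. If an arc spans one of the three pieces, then by (D1) the arcs at the inner points of that piece stay in the piece. The diagram then contains the pattern of that piece.

The point $v$ has the parity of $i$, so it must be joined to $j$. As $\Pi_\chi(r-1)$ is $(r-1)$-hard, the arc $(v,j)$ has label at least $r$. By (D2), both $(v,j)$ and $(i,j)$ have label $r$. The point $u$ has the parity of $j$, so it must be joined to $i$ or to $v$. The resulting arc spans an $f(r)$-hard piece, so its label exceeds $f(r)$. It is separate from $(v,j)$, which contradicts (D3). This proves the claim.

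In the symmetric case let both $\Pi_\chi(r)$ be the extensions. The two lengths stay equal, and stage $i$ multiplies them by $2m_i+1$. So $L=q$.

In the general case do the same in a wide round. In a narrow round extend only the type $\chi_r$. By (D4), the pattern of the other type is already $r$-hard. Let $\sigma_i$ be the sum of the two lengths after stage $i$, with $\sigma_0=2$. Each extension in stage $i$ adds $\sigma_{i-1}$ to one length. Hence $\sigma_i\le(1+m_i+d_i)\sigma_{i-1}$, and
\[
 L\le1+\sum_{i=1}^km_i\sigma_{i-1}\le2p-1. \qedhere
\]
\end{proof}

\begin{lemma}\label{residue}
For the test equation with this $L$, the rational functions $\widehat{\Phi(X)}_{0L}$ and $\widehat S_{0L}$ are different.
\end{lemma}
\begin{proof}
Put $v_1=0$, and let $v_2,\dots,v_L$ be the inner points of the pattern in their order. Let $\Res$ be the linear operation that takes the residue in $y_{v_1}$, then in $y_{v_2}$, and so on up to $y_{v_L}$, each time at the point $y_L$.

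Consider a term \eqref{term} of $\widehat{\Phi(X)}_{0L}$. A residue in $y_v$ is found by removing the power of $y_v-y_L$, differentiating, and substituting $y_v=y_L$. These operations preserve $\mathcal{A}$. The remaining denominators are powers of the old differences, with $y_v$ replaced by $y_L$. Since $\Gamma$ does not contain the pattern, some $v_s$ is joined to none of $L,v_1,\dots,v_{s-1}$. After $s-1$ residues there is therefore no pole at $y_{v_s}=y_L$, and the next residue is zero. Thus $\Res\widehat{\Phi(X)}_{0L}=0$.

The triangular matrix $\widehat S$ has the diagonal $x_0,\dots,x_L$. Let $\xi$ be its eigenvector for $x_L$ with $\xi_L=1$. From $\widehat A\widehat S^2+\widehat B\widehat S+\widehat C=0$ we get
\[
 \big[(x_LI-\widehat W)(x_LI-X)+\widehat Y\big]\xi=0 .
\]
The matrix in brackets is bidiagonal. Its $(j-1,j)$ entry $\gamma_j$ is $x_j-x_L$ for even $j$ in the general case, and $1$ otherwise. So $\gamma_j$ is a unit of $\mathcal{A}$, and
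\[
 \xi_j=\prod_{i=j}^{L-1}\frac{-\gamma_{i+1}}{(x_L-w_i)(x_L-x_i)} .
\]
In each denominator one factor is $y_L-y_i$ and the other is a unit. Hence
\[
 (x_L-x_0)\xi_0=g\prod_{i<L}(y_i-y_L)^{-1}
\]
with a unit $g$. The first row of $\widehat S\xi=x_L\xi$ reads
\[
 \widehat S_{0L}=(x_L-x_0)\xi_0-\sum_{0<j<L}\widehat S_{0j}\xi_j .
\]
In the sum, $\widehat S_{0j}$ does not involve $y_L=x_L$, and $\xi_j$ does not involve $y_0=w_0$. So the sum has no pole at $y_0=y_L$, and the first residue removes it. We conclude that $\Res\widehat S_{0L}=g|_\Lambda\neq0$.
\end{proof}

\subsection{Maximal order}\label{final}

Two different rational functions differ on a dense set. We can therefore leave the poles and move the test equation into a quasi-birth-death problem. Put $(\kappa,n_0)=(p,4p+1)$ in the general case and $(\kappa,n_0)=(q,q+2)$ in the symmetric case. Let $J=ee^T/n$, and let the columns of $U\in\mathbb{R}^{n\times(n-1)}$ be an orthonormal basis of $e^\perp$.

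\begin{lemma}\label{embed}
Let $n\geq n_0$, and let $\Phi$ be defined at the positive scalar problem $(a_*,b_*,c_*)$. There is a positive problem
\begin{equation}\label{emb}
 A=a_*J+UA_0U^T,\quad B=b_*J+UB_0U^T,\quad C=c_*J+UC_0U^T,
\end{equation}
symmetric in the symmetric case, at which $\Phi$ is defined, and there is a matrix $\Delta=U\Delta_0U^T$ such that $U^T(\Phi(S+\varepsilon\Delta)-S)U$ is not $O(\varepsilon^{\kappa+1})$.
\end{lemma}
\begin{proof}
Take the test equation of Lemma \ref{residue}. In the general case replace each complex matrix $M_1+\mathrm{i}M_2$ by $\left[\begin{smallmatrix}M_1&-M_2\\M_2&M_1\end{smallmatrix}\right]$. This respects sums and products and turns $M^*$ into the transpose. The size is now at most $n-1$. Raise it to $n-1$ by appending real scalar blocks \eqref{scalar} with new parameters $x,w$. Call the resulting matrices $A_0,B_0,C_0,X_0$ and the solution $S_0(t)$. Define $A,B,C$ by \eqref{emb}, and put $X=J+UX_0U^T$.

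Let $t=0$. If $a=a_*$ and all pairs $(x,w)$ equal $(1,c_*/a_*)$, then $A,B,C,X$ are $a_*I,b_*I,c_*I,I$, and $\Phi$ does not break down. So it breaks down only on a proper algebraic set of parameters. The conditions
\[
 \|A_0\|,\ \|B_0+I\|,\ \|C_0\|,\ \|X_0\|<\min(a_*,b_*+1,c_*)/n
\]
define an open set of parameters. It is not empty, as we see by taking $a$ small, all $x=0$ and all $w=1/a$. Fix parameters in this set such that $\Phi$ does not break down, none of the finitely many denominators of Section \ref{poles} vanishes, and the two functions of Lemma \ref{residue} take different values.

For all small $t$, the triple \eqref{emb} is a positive problem with the same $\rho$ as $(a_*,b_*,c_*)$. The matrix $J+US_0(t)U^T$ is a positive stochastic solution, so it equals $S$. By continuity, $\Phi$ is defined at these problems.

Suppose that the conclusion fails for all of them and all $\Delta_0$. Then, for every small $t$, the map
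\[
 \Delta_0\mapsto U^T\big(\Phi(S+U\Delta_0U^T)-S\big)U
\]
has zero Taylor polynomial of degree $\kappa$. The Taylor remainder is bounded uniformly in $t$. Taking $\Delta_0=X_0-S_0(t)$ and using \eqref{near}, we obtain
\[
 U^T(\Phi(X)-S)U=O(\|Y\|^{\kappa+1}).
\]
At most $\kappa$ of the variables $t_j$ occur in $Y$, namely $(L+1)/2\le p$ in the general case and $L=q$ in the symmetric case. So the coefficient of $t_1\cdots t_L$ on the left is zero. But all instructions commute with orthogonal similarity and, when they do not break down, with direct sums. This coefficient therefore contains the real and imaginary parts of $\widehat{\Phi(X)}_{0L}-\widehat S_{0L}\neq0$, a contradiction.
\end{proof}

\begin{theorem}\label{main}
Let $\Phi$ be a regular block method with schedule $(m_i,d_i)_{i=1}^k$, and let $p$ and $q$ be given by \eqref{pq}.
\begin{itemize}
\item[(a)] For every $n\geq4p+1$, $\Phi$ is defined and has order at most $p$ at almost every positive problem of size $n$.
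\item[(b)] For every $n\geq q+2$, $\Phi$ is defined and has order at most $q$ at almost every positive symmetric problem of size $n$.
\end{itemize}
For every schedule, the two-sided algorithm attains the bound in (a) and the symmetric algorithm attains the bound in (b).
\end{theorem}
\begin{proof}
For fixed $n$, Cramer's rule gives $\Phi=\Psi/\omega$. Here $\Psi$ and $\omega$ are polynomial in the entries of $A,B,C,X$, and $\omega\neq0$ exactly when there is no breakdown. At a problem where $\Phi$ is defined, the order exceeds $\kappa$ if and only if all derivatives of $\Psi(X)-\omega(X)S$ with respect to $X$, of orders $0,\dots,\kappa$, vanish at $X=S$.

By Lemma \ref{conn}, these derivatives and $\omega(S)$ are analytic functions on a connected open set. By Lemma \ref{embed}, $\omega(S)$ and at least one of the derivatives are not identically zero. Their zero sets thus have measure zero. The last statement is Theorem \ref{attain}.
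\end{proof}

A line search chooses the constants of a method from the data and the current iterate. The next theorem shows that even the best choice from a compact set gives no higher order in the worst case.

\begin{theorem}\label{adaptive}
Let $\Phi_\theta$ be the block methods obtained from one list of instructions, with schedule $(m_i,d_i)_{i=1}^k$, when its vector $\theta$ of constants ranges over a compact set $\Theta$. Suppose that each $\Phi_\theta$ is defined at every positive problem. Then there are a positive problem, a matrix $\Delta$ and a number $c>0$ such that
\[
 \min_{\theta\in\Theta}\|\Phi_\theta(S+\varepsilon\Delta)-S\|\geq c\,\varepsilon^{p}
\]
for all small $\varepsilon>0$. The same holds with $q$ in place of $p$ if, in both the hypothesis and the conclusion, the problems are also symmetric.
\end{theorem}
\begin{proof}
Apply Lemma \ref{embed} to each $\Phi_\theta$, with $n=n_0$ and $(a_*,b_*,c_*)=(\frac14,-\frac34,\frac12)$. Taylor coefficients depend continuously on $\theta$. By compactness, there are finitely many problems $(A_l,B_l,C_l)$ and directions $\Delta_l$ for which
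\[
 U^T\big(\Phi_\theta(S_l+\varepsilon\Delta_l)-S_l\big)U=\sum_{j=0}^\kappa M_{lj}(\theta)\varepsilon^j+O(\varepsilon^{\kappa+1})
\]
uniformly on $\Theta$, with $\max_{l,j}\|M_{lj}(\theta)\|$ bounded away from zero. List each problem $\kappa+1$ times, with the directions $\nu\Delta_l$ for $\nu=0,\dots,\kappa$. The Vandermonde matrix $[\nu^j]$ is nonsingular. So the largest error in this list is at least $c\,\varepsilon^\kappa$, with $c>0$ independent of $\theta$.

It remains to merge the list into one problem. The matrices $4A_l$, $4(B_l+I)$ and $2C_l$ are positive and doubly stochastic. Taking Kronecker products over the list, put
\[
 A=\tfrac14\bigotimes_l4A_l,\qquad B+I=\tfrac14\bigotimes_l4(B_l+I),\qquad C=\tfrac12\bigotimes_l2C_l .
\]
This is a positive problem, and it is symmetric if the factors are. Consider the subspaces $e\otimes\dots\otimes e^\perp\otimes\dots\otimes e$, with $e^\perp$ in position $l$. They are mutually orthogonal, and they are invariant under $A,B,C$ and their transposes. On the $l$th one, $A,B,C$ act as $A_l,B_l,C_l$ do on $e^\perp$. By the iteration in Lemma \ref{known}, $S$ acts there as $S_l$. Let $\Delta$ act on each of these subspaces as the listed direction, and as zero on their common orthogonal complement. Then every error in the list is an orthogonal direct summand of $\Phi_\theta(S+\varepsilon\Delta)-S$.
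\end{proof}

\section{Examples}

The examples below are exact; no floating point experiments are involved.

\begin{example}
For a single round, the pattern has length $3$ and the inner points are ordered $2,1$. In the general case, back substitution in the test equation gives
\[
 \widehat S_{03}=\frac{-1}{(w_1-x_3)\,(y_0-y_3)(y_0-y_1)(y_2-y_3)} .
\]
The arcs $(0,1)$ and $(2,3)$ are separate and lie inside $(0,3)$, which (D3) forbids when there is only one round. Thus no regular block method is cubically convergent on all positive problems with one round per step, however many equations the round contains.
\end{example}

\begin{example}
Table \ref{tab} lists the maximal orders when every stage has $m$ rounds. The experiments in \cite{guo} use $m=2$ and symmetric coefficients. On such data the symmetric algorithm guarantees order $5$ per stage in place of $3$, with the same number of back substitutions and some additional matrix arithmetic.
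\end{example}

\begin{table}[ht]
\begin{center}
\caption{Maximal order after $k$ stages of $m$ rounds}\label{tab}
\begin{tabular}{|c|l|c|c|c|c|}\hline
$m$ & Data and rounds & $k=1$ & $k=2$ & $k=3$ & $k=4$\\ \hline
1 & general, all narrow & 2 & 4 & 8 & 16\\
1 & general, all wide & 2 & 5 & 14 & 41\\
1 & symmetric, any & 3 & 9 & 27 & 81\\ \hline
2 & general, all narrow & 3 & 9 & 27 & 81\\
2 & general, all wide & 3 & 13 & 63 & 313\\
2 & symmetric, any & 5 & 25 & 125 & 625\\ \hline
\end{tabular}
\end{center}
\end{table}

\begin{example}
Suppose that a regular block method solves only Sylvester equations and reduces coefficients $k$ times. It may return to an old reduction whenever it likes. Start a new stage at each reduction, and make each back substitution a round. Theorem \ref{main}(a) then bounds the order by $\prod(m_i+1)$. If a reduction costs as much as $c$ back substitutions, it follows that on almost all large positive problems
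\[
 \frac{\log(\text{order})}{\text{cost}}\leq\max_{m\geq1}\frac{\log(m+1)}{c+m}.
\]
The Newton-Shamanskii method with the best fixed $m$ attains this value. So the two-sided algorithm gains only if its two back substitutions are run in parallel.
\end{example}

\begin{example}
For $k=0$ we have $p=1$. A regular block method without solves therefore has order at most one at almost every positive problem of size $n\ge5$. This is consistent with the fast convergence of doubling. A fixed number of steps of the defect-correction algorithm of \cite{bm} multiplies the initial error by a small factor, but does not raise it to a power.
\end{example}

\section{Conclusions}

For every schedule of linear solves, we have found the maximal local order of regular block methods on large quasi-birth-death problems. The Newton-Shamanskii method attains it for general data and sequential solves. Parallel solves raise it to $(1+\prod(2m_i+1))/2$, and symmetry raises it to $\prod(2m_i+1)$. The upper bounds do not cover small sizes, methods that work on individual entries or eigenvectors, or methods that invert matrices which become singular at the solution. For the two algorithms of Section 2 we have proved local orders only.

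\end{document}
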